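# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE CONDITIONAL U-STATISTIC TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Zhong, Duan and Cui (2022) showed that their conditional U-statistic for high-dimensional regression coefficients is asymptotically normal under the null hypothesis and under local alternatives. We give a short, self-contained proof of this theorem. It assumes, as theirs does, elliptical predictors with a concentrated radius, independent errors of finite variance, a well-conditioned set of $O(n^\kappa)$ conditioning predictors, and two trace conditions. An exact identity removes the centering, and one variance bound removes the estimated coefficients. A change of radius then reduces the statistic to the squared length of a single Gaussian vector. No limit theorem for martingales or U-statistics is needed. The proof covers $0\le\kappa<1/2$, which includes the original range $0\le\kappa<1/3$.

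**Key words and phrases:** Elliptical distribution, Gaussian coupling, high-dimensional regression, local alternatives, U-statistic.

## 1. Introduction

A regression analysis often starts from a few predictors that are known to matter, and asks whether a much larger group adds anything to them. To formalize this question, take $n$ independent and identically distributed (i.i.d.) observations from

$$Y_i=\alpha+X_{0i}^T\beta_0+X_{1i}^T\beta_1+\varepsilon_i. \tag{1.1}$$

Here $X_{0i}\in\mathbb R^q$ holds the conditioning predictors and $X_{1i}\in\mathbb R^{p-q}$ holds the others. The error $\varepsilon_i$ is independent of the predictors and has a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. The dimensions, the coefficients and the law of the predictors may change with $n$. For a specified $\beta_{10}$, the hypotheses are

$$H_0:\beta_1=\beta_{10}\qquad\text{versus}\qquad H_1:\beta_1\ne\beta_{10}. \tag{1.2}$$

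For the problem without conditioning predictors, Zhong and Chen (2011) used a U-statistic of order four. Cui, Guo and Zhong (2018) introduced an estimated U-statistic of order two and analyzed it with the martingale central limit theorem. Guo et al. (2022) adapted that statistic to (1.2) by inserting a least squares estimate of $\beta_0$. Their main result, Theorem 2 of their paper, gives its limiting distribution under local alternatives. They take the limit for known $\beta_0$ from Cui, Guo and Zhong (2018). They then split the effect of estimating $\beta_0$ into seven sums, and split these again into dozens of terms.

We know of no other proof of that theorem. The closest results concern uncentered statistics under different assumptions. Chen and Guo (2014) require eighth moments and $q=o(n^{1/4})$. Yang, Guo and Zhu (2022) allow a much larger, sparse nuisance parameter, but require sub-Gaussian predictors and errors.

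This paper proves the whole theorem, including the part previously imported, in three steps. First, we compute the effect of centering exactly. It is one weighted sum of squared residuals, which the Cauchy–Schwarz inequality shows to be negligible. Second, we treat the signal, the intercept and the conditioning predictors as columns of one matrix, so that a single variance bound controls them all. Third, we replace the radii of the predictors by chi variables and condition on the errors. What remains is a weighted sum of independent chi-squared variables, to which Lyapunov's theorem applies.

Several ingredients come from earlier work. The variance bound rests on the decomposition of Hoeffding (1948). Guo et al. (2022) and Yang, Guo and Zhu (2022) also write the plug-in error as a form in $\widehat\beta_0-\beta_0$. Comparing a spherical vector with a Gaussian one through its radius is classical (see Diaconis and Freedman (1987)), and so is separating a squared norm from its diagonal terms (Bai and Saranadasa (1996)). Conditioning on the errors is used for Gaussian designs by Feng et al. (2024) and Zhao, Song and Ma (2026). Xu, Zhang and Wu (2014) obtained chi-squared approximations for sums of inner products by a Stein-type comparison, assuming more than two moments. Our contribution is to combine these devices with the centering identity so that neither a term-by-term expansion nor a general invariance principle is required.

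Section 2 states the theorems and outlines the argument. Section 3 discusses its scope. The complete proof is in the Appendix.

## 2. The Conditional Test

### 2.1. Test statistic

Let $\widehat\beta_0$ be the vector of least squares slopes in the regression of $Y_i-X_{1i}^T\beta_{10}$ on an intercept and $X_{0i}$. Put $Y_i^*=Y_i-X_{0i}^T\widehat\beta_0-X_{1i}^T\beta_{10}$. For vectors or scalars $v_1,\dots,v_n$ with average $\bar v$, let

$$\Delta_{ij}(v)=(v_i-\bar v)^T(v_j-\bar v)+\frac{\|v_i-v_j\|^2}{2n}.$$

The statistic of Guo et al. (2022) is

$$T_n=\Big(1-\frac2n\Big)^{-2}\frac1{n(n-1)}\sum_{i\ne j}\Delta_{ij}(X_1)\Delta_{ij}(Y^*), \tag{2.1}$$

where $\Delta_{ij}(X_1)$ is computed from $X_{11},\dots,X_{1n}$.

### 2.2. Asymptotic distributions

Write $\Sigma_{kl}=\operatorname{Cov}(X_{ki},X_{li})$ for $k,l\in\{0,1\}$, and $\delta=\beta_1-\beta_{10}$. We work under the following conditions.

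**(C1)** $p-q\to\infty$, $\Sigma_{11}$ is positive definite, and $\operatorname{tr}(\Sigma_{11}^4)=o\{\operatorname{tr}^2(\Sigma_{11}^2)\}$.

**(C2)** $X_{ki}=\mu_k+\Gamma_kR_iU_i$ for $k=0,1$, with nonrandom $\mu_k$ and $\Gamma_k$. The vector $U_i$ is uniform on the unit sphere of $\mathbb R^p$. The radius $R_i\ge0$ is independent of $U_i$, with $E(R_i^2)=p$ and $\operatorname{Var}(R_i^2)=O(p)$.

**(C3)** $q=O(n^\kappa)$ for some $0\le\kappa<1/2$, and the eigenvalues of $\Sigma_{00}$ are bounded away from zero and infinity.

**(C4)** $\operatorname{tr}(\Sigma_{01}\Sigma_{11}\Sigma_{10})=o\{n^{-2\kappa}\operatorname{tr}(\Sigma_{11}^2)\}$.

These are the conditions of Guo et al. (2022), except that they require $\kappa<1/3$. Two conventions used in their proof are explicit here: the errors are independent of the predictors, and "bounded" eigenvalues are bounded on both sides. Remark 2 shows that the lower bound cannot be dropped.

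**Theorem 1.** *In model (1.1), suppose that (C1)–(C4) and $H_0$ hold. Then*

$$\frac{nT_n}{\sigma^2\sqrt{2\operatorname{tr}(\Sigma_{11}^2)}}\xrightarrow{D}N(0,1).$$

The local alternatives, also those of Guo et al. (2022), are

$$\delta^T\Sigma_{11}\delta=o(n^{-\kappa}),\qquad \delta^T\Sigma_{11}^3\delta=o\{n^{-1-\kappa}\operatorname{tr}(\Sigma_{11}^2)\},\qquad \|\Sigma_{01}\delta\|^2=o(n^{\kappa-1}). \tag{2.2}$$

**Theorem 2.** *In model (1.1), suppose that (C1)–(C4) and (2.2) hold. Then*

$$\frac{n(T_n-\delta^T\Sigma_{11}^2\delta)}{\sigma^2\sqrt{2\operatorname{tr}(\Sigma_{11}^2)}}\xrightarrow{D}N(0,1).$$

To describe the proof, set

$$x_i=X_{1i}-\mu_1,\qquad y_i=Y_i^*-\bar Y^*,\qquad S=\Sigma_{11},\qquad \tau=\operatorname{tr}(S^2),\qquad c=1-\frac1n,$$

and define the bilinear form

$$Q(f,g)=\sum_{i\ne j}f_i\,g_j\,x_i^Tx_j,\qquad f,g\in\mathbb R^n.$$

The three steps are

$$\sum_{i\ne j}\Delta_{ij}(X_1)\Delta_{ij}(Y^*)=c^2Q(y,y)+o_P(n\sqrt\tau), \tag{2.3}$$

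$$Q(y,y)=Q(\varepsilon,\varepsilon)+n(n-1)\|S\delta\|^2+o_P(n\sqrt\tau), \tag{2.4}$$

$$Q(\varepsilon,\varepsilon)=n\sigma^2(\|\gamma\|^2-\operatorname{tr}S)+o_P(n\sqrt\tau), \tag{2.5}$$

where $\gamma\sim N(0,S)$ is constructed on an enlarged probability space.

**Remark 1.** The appendix of Guo et al. (2022) sets $\alpha$, $\mu_0$ and $\mu_1$ to zero and fits $\widehat\beta_0$ without an intercept. Our proof covers that version too; see the note after Lemma 2.

**Remark 2.** Theorem 1 is false if the eigenvalues of $\Sigma_{00}$ are only bounded above. Under $H_0$, take $q=\lfloor n^{1/4}\rfloor$, $p=2q$, $X_{1i}\sim N(0,I_q)$ and $X_{0i}=X_{1i}/n$. All the other conditions hold with $\kappa=1/4$. Rescaling $X_{0i}$ does not change $y$, so Lemmas 2 and 3 below still give $\|y\|^2/n\to\sigma^2$ in probability and (2.3). The normal equations give $\sum_iy_ix_i=0$. Hence, with probability tending to one,
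$$Q(y,y)=-\sum_iy_i^2\|x_i\|^2\le-q\|y\|^2/2.$$
Since $\tau=q$, the standardized statistic tends to $-\infty$ in probability.

## 3. Discussion

The trace requirement in (C1) enters only in the final application of Lyapunov's theorem. If it is dropped and the other assumptions of Theorem 2 are kept, the proof still gives

$$n(T_n-\delta^TS^2\delta)=\sigma^2(\|\gamma\|^2-\operatorname{tr}S)+o_P(\sqrt\tau),\qquad\gamma\sim N(0,S). \tag{3.1}$$

Thus the statistic is approximated by a centered, weighted sum of chi-squared variables, whether or not that sum is close to normal.

Ellipticity is used twice, for the moment bounds in Lemma 1 and for the coupling in Lemma 5. Nonelliptical designs would need a substitute for the coupling. We have not considered the estimation of $\sigma^2$ and $\tau$, or the screening and data-splitting procedures that Guo et al. (2022) build on the test.

## Appendix

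## A. Technical Proofs

Besides the notation of Section 2.2, let

$$z_i=X_{0i}-\mu_0,\qquad w_i=(1,z_i^T)^T,\qquad r_n=n^{(\kappa-1)/2}.$$

By (C2), $\Sigma_{kl}=\Gamma_k\Gamma_l^T$. We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. The letter $C$ denotes a constant that does not depend on $n$ and may change from line to line. Let $\chi_1,\dots,\chi_n$ be i.i.d. chi variables with $p$ degrees of freedom, independent of all other variables. Then $\chi_iU_i\sim N(0,I_p)$.

Call a random vector $f\in\mathbb R^n$ *simple* if $f=\varepsilon$, if its entries all equal one nonrandom constant, or if $f_i=a^TR_iU_i$ for a nonrandom $a\in\mathbb R^p$.

**Lemma 1.** *Assume (C2).*

(i) *If $f$ and $g$ are simple and not both equal to $\varepsilon$, then $E(f_1^2g_1^2)\le C\,E(f_1^2)E(g_1^2)$.*

(ii) $\operatorname{Var}(\|x_1\|^2)\le C\tau$.

**Proof.** For every homogeneous polynomial $\phi$ of degree four,

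$$E\phi(R_1U_1)=\omega\,E\phi(\chi_1U_1),\qquad \omega=\frac{E(R_1^4)}{p^2+2p}=1+O(p^{-1}).$$

In particular, $E(a^TR_1U_1)^4=3\omega\|a\|^4$. By the Cauchy–Schwarz inequality, this gives (i) when both factors are linear forms. In the other cases the factors are independent. For (ii), the Gaussian fourth moment gives

$$\operatorname{Var}(\|x_1\|^2)=2\omega\tau+(\omega-1)\operatorname{tr}^2S,$$

and $\operatorname{tr}^2S\le p\tau$. ∎

We will also use two elementary facts about the errors:

$$\|\varepsilon\|^2=n\sigma^2+o_P(n),\qquad \sum_i\varepsilon_i^4=o_P(n^2). \tag{A.1}$$

The first is the law of large numbers. The second follows from $\sum_i\varepsilon_i^4\le\|\varepsilon\|^2\max_i\varepsilon_i^2$, because $P(\max_i\varepsilon_i^2>sn)\le nP(\varepsilon_1^2>sn)\to0$ for each $s>0$.

**Lemma 2.** *Assume (C2), (C3) and (2.2), and let $b=\widehat\beta_0-\beta_0$. There is a random vector $\theta=(\theta_0,b^T)^T$ such that*

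$$y_i=\varepsilon_i+x_i^T\delta-w_i^T\theta,\qquad\|\theta\|=O_P(r_n). \tag{A.2}$$

*Consequently, $\|y-\varepsilon\|=o_P(\sqrt n)$ and $\sum_iy_i^4=o_P(n^2)$.*

**Proof.** Put $\eta_i=\varepsilon_i+x_i^T\delta$. The $y_i$ are the residuals from the regression of $\eta_i$ on $w_i$. The coefficient vector $\theta$ of that regression solves $\widehat\Omega\theta=n^{-1}\sum_iw_i\eta_i$, where $\widehat\Omega=n^{-1}\sum_iw_iw_i^T$. We have $E\|w_1\|^2=O(n^\kappa)$, so Lemma 1(i) and (2.2) give

$$E\|\widehat\Omega-E\widehat\Omega\|_F^2\le n^{-1}E\|w_1\|^4=O(n^{2\kappa-1})\to0,$$

$$E\Big\|\frac1n\sum_iw_i\eta_i\Big\|^2\le\|\Sigma_{01}\delta\|^2+\frac Cn\,E\|w_1\|^2\,(\sigma^2+\delta^TS\delta)=O(r_n^2).$$

The eigenvalues of $E\widehat\Omega=\operatorname{diag}(1,\Sigma_{00})$ are bounded away from zero, so (A.2) follows. Next,

$$\|y-\varepsilon\|^2\le2\sum_i(x_i^T\delta)^2+2\|\theta\|^2\sum_i\|w_i\|^2=o_P(n)+O_P(n^{2\kappa})=o_P(n).$$

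Finally, in terms of the $\ell^4$ norm, $\|y\|_4\le\|\varepsilon\|_4+\|y-\varepsilon\|=o_P(\sqrt n)$ by (A.1). ∎

For the version in Remark 1, the two moment bounds with $z_i$ in place of $w_i$ give $\|b\|=O_P(r_n)$. Then (A.2) holds with $\theta_0=\bar\eta-\bar z^Tb=O_P(r_n)$. The proof uses no other property of the estimator.

**Lemma 3.** *Under (C2), (C3) and (2.2), relation (2.3) holds.*

**Proof.** Let $\tilde x_i=x_i-\bar x$ and $d_i=\|\tilde x_i\|^2$. For all $i$ and $j$, including $i=j$,

$$\Delta_{ij}(X_1)=c\,\tilde x_i^T\tilde x_j+\frac{d_i+d_j}{2n},\qquad \Delta_{ij}(Y^*)=c\,y_iy_j+\frac{y_i^2+y_j^2}{2n}.$$

Multiply these and sum over all $n^2$ pairs. Since $\sum_i\tilde x_i=0$ and $\sum_iy_i=0$, the cross terms vanish and the total is

$$c^2\Big\|\sum_iy_ix_i\Big\|^2+\frac1{2n}\sum_i(d_i+\bar d)y_i^2.$$

Removing the diagonal terms $d_iy_i^2$ gives the exact identity

$$\sum_{i\ne j}\Delta_{ij}(X_1)\Delta_{ij}(Y^*)=c^2Q(y,y)+\sum_i\rho_iy_i^2,\qquad \rho_i=c^2\|x_i\|^2-d_i+\frac{d_i+\bar d}{2n}. \tag{A.3}$$

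Let $H=I_n-n^{-1}\mathbf 1\mathbf 1^T$, let $e_i$ be the $i$th coordinate vector, and let $h_i=He_i$. Then $\rho_i=\sum_{k,l}A_{kl}\,x_k^Tx_l$ for the symmetric matrix

$$A=c^2e_ie_i^T-h_ih_i^T+\frac{h_ih_i^T+H/n}{2n}.$$

Its trace is $c^2-c+c/n=0$, so $E\rho_i=0$. Since $\|h_i-e_i\|=n^{-1/2}$, we also have $\|A\|_F\le2n^{-1/2}+3n^{-1}$.

The variables $x_k^Tx_l$ with $k\le l$ are uncorrelated. Their variance is $\tau$ if $k<l$, and at most $C\tau$ if $k=l$, by Lemma 1(ii). Hence $E\rho_i^2\le C\tau\|A\|_F^2\le C\tau/n$. By Lemma 2,

$$\Big|\sum_i\rho_iy_i^2\Big|\le\Big(\sum_i\rho_i^2\Big)^{1/2}\Big(\sum_iy_i^4\Big)^{1/2}=O_P(\sqrt\tau)\,o_P(n).\qquad∎$$

**Lemma 4.** *Assume (C2). For simple $f$, define*

$$m_f=E(f_1x_1),\qquad V(f)=E(f_1^2)+\frac n\tau\,m_f^TSm_f.$$

*Then, for all simple $f$ and $g$,*

$$EQ(f,g)=n(n-1)\,m_f^Tm_g,\qquad \operatorname{Var}Q(f,g)\le Cn^2\tau\,V(f)V(g).$$

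**Proof.** The mean follows from the independence of the observations. Put $\xi_i=f_ix_i-m_f$ and $\zeta_i=g_ix_i-m_g$. Lemma 1(i) gives $\operatorname{Cov}(\xi_1)\preceq CE(f_1^2)S$ and $\operatorname{Cov}(\zeta_1)\preceq CE(g_1^2)S$. Now

$$Q(f,g)-EQ(f,g)=\sum_{i<j}\xi_i^T\zeta_j+\sum_{i>j}\xi_i^T\zeta_j+(n-1)\sum_im_g^T\xi_i+(n-1)\sum_im_f^T\zeta_i.$$

Within each of the four sums, the terms are centered and uncorrelated. The first two sums each have variance at most

$$n^2\operatorname{tr}\{\operatorname{Cov}(\xi_1)\operatorname{Cov}(\zeta_1)\}\le Cn^2\tau\,E(f_1^2)E(g_1^2).$$

The last two parts have variances at most $Cn^3E(f_1^2)\,m_g^TSm_g$ and $Cn^3E(g_1^2)\,m_f^TSm_f$. Each of these bounds is at most $Cn^2\tau V(f)V(g)$. ∎

**Lemma 5.** *If (C2) holds and $p\to\infty$, then (2.5) holds for some $\gamma\sim N(0,S)$.*

**Proof.** The vectors $\gamma_i=\Gamma_1\chi_iU_i$ are i.i.d. $N(0,S)$ and independent of $\varepsilon$. Let $G=\sum_{i\ne j}\varepsilon_i\varepsilon_j\gamma_i^T\gamma_j$. Then

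$$Q(\varepsilon,\varepsilon)-G=2\sum_{i<j}\varepsilon_i\varepsilon_j(R_iR_j-\chi_i\chi_j)\,U_i^T\Gamma_1^T\Gamma_1U_j.$$

The terms are centered and uncorrelated, and $E(U_1^T\Gamma_1^T\Gamma_1U_2)^2=\tau/p^2$. Therefore

$$E\{Q(\varepsilon,\varepsilon)-G\}^2=4n(n-1)\sigma^4\tau\Big\{1-\Big(\frac{ER_1\,E\chi_1}{p}\Big)^2\Big\}.$$

Since $|R_1/\sqrt p-1|\le|R_1^2/p-1|$, condition (C2) gives $ER_1/\sqrt p\to1$. The same holds for $\chi_1$. Thus $Q(\varepsilon,\varepsilon)=G+o_P(n\sqrt\tau)$.

Define $\gamma=\|\varepsilon\|^{-1}\sum_i\varepsilon_i\gamma_i$, with $\gamma=\gamma_1$ if $\varepsilon=0$. Given $\varepsilon$, and hence also unconditionally, $\gamma\sim N(0,S)$. Expanding $\|\gamma\|^2$ gives

$$G=\|\varepsilon\|^2(\|\gamma\|^2-\operatorname{tr}S)-\sum_i\varepsilon_i^2(\|\gamma_i\|^2-\operatorname{tr}S).$$

Given $\varepsilon$, the last sum has mean zero and variance $2\tau\sum_i\varepsilon_i^4=o_P(n^2\tau)$. By the conditional Chebyshev inequality, it is $o_P(n\sqrt\tau)$. In the first term, $\|\gamma\|^2-\operatorname{tr}S=O_P(\sqrt\tau)$, so (A.1) allows us to replace $\|\varepsilon\|^2$ by $n\sigma^2$. ∎

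**Proof of Theorems 1 and 2.** Theorem 1 is the case $\delta=0$ of Theorem 2. Lemmas 3 and 5 give (2.3) and (2.5), so we first prove (2.4).

Define simple vectors $f^0,\dots,f^{q+2}$ by

$$(f_i^0,f_i^1,\dots,f_i^{q+2})=(\varepsilon_i,\ x_i^T\delta,\ r_nw_i^T).$$

By (A.2), $y=\sum_kt_kf^k$, where $t=(1,1,-\theta^T/r_n)^T$ satisfies $\|t\|=O_P(1)$. We have $V(f^0)=\sigma^2$. By (C3), (C4) and (2.2),

$$\nu:=\sum_{k\ge1}V(f^k)=\delta^TS\delta+\frac n\tau\,\delta^TS^3\delta+r_n^2\Big\{1+\operatorname{tr}\Sigma_{00}+\frac n\tau\operatorname{tr}(\Sigma_{01}S\Sigma_{10})\Big\}\to0.$$

Let $D_{kl}=Q(f^k,f^l)-EQ(f^k,f^l)$. Note that $D_{00}=Q(\varepsilon,\varepsilon)$ and $\sum_kt_km_{f^k}=S\delta-\Sigma_{10}b$. Bilinearity and Lemma 4 give

$$Q(y,y)=Q(\varepsilon,\varepsilon)+n(n-1)\|S\delta-\Sigma_{10}b\|^2+\sum_{(k,l)\ne(0,0)}t_kt_lD_{kl}, \tag{A.4}$$

$$E\sum_{(k,l)\ne(0,0)}D_{kl}^2\le Cn^2\tau(2\sigma^2\nu+\nu^2)=o(n^2\tau).$$

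By the Cauchy–Schwarz inequality, the last sum in (A.4) is at most $\|t\|^2\big(\sum_{(k,l)\ne(0,0)}D_{kl}^2\big)^{1/2}=o_P(n\sqrt\tau)$ in absolute value. This bound is pathwise, so the dependence of $t$ on the data does not matter.

To remove $b$ from (A.4), observe that (C3) implies

$$\Sigma_{10}\Sigma_{01}=\Gamma_1\Gamma_0^T\Gamma_0\Gamma_1^T\preceq\lambda_{\max}(\Sigma_{00})\,\Gamma_1\Gamma_1^T\preceq CS.$$

Using $\|b\|^2=O_P(n^{\kappa-1})$ together with (2.2) and (C4), we obtain

$$(b^T\Sigma_{01}S\delta)^2\le C\|b\|^2\,\delta^TS^3\delta=o_P(\tau/n^2),$$

$$\|\Sigma_{10}b\|^4\le\|b\|^4\operatorname{tr}\{(\Sigma_{01}\Sigma_{10})^2\}\le C\|b\|^4\operatorname{tr}(\Sigma_{01}S\Sigma_{10})=o_P(\tau/n^2).$$

Hence $\|S\delta-\Sigma_{10}b\|^2=\|S\delta\|^2+o_P(\sqrt\tau/n)$, which proves (2.4).

Substituting (2.3)–(2.5) into (2.1) yields

$$nT_n=\frac{(n-1)^2}{(n-2)^2}\,n\|S\delta\|^2+\frac{n(n-1)}{(n-2)^2}\,\sigma^2(\|\gamma\|^2-\operatorname{tr}S)+o_P(\sqrt\tau).$$

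Both fractions are $1+O(n^{-1})$. Also, $\|S\delta\|^2\le\sqrt\tau\,\delta^TS\delta=o(\sqrt\tau)$ and $\|\gamma\|^2-\operatorname{tr}S=O_P(\sqrt\tau)$. This proves (3.1).

Finally, $\|\gamma\|^2-\operatorname{tr}S$ is distributed as $\sum_k\lambda_k(Z_k^2-1)$, where the $\lambda_k$ are the eigenvalues of $S$ and the $Z_k$ are independent standard normal variables. This sum has variance $2\tau$, and by (C1),

$$\frac{\sum_kE\{\lambda_k(Z_k^2-1)\}^4}{(2\tau)^2}=\frac{15\operatorname{tr}(S^4)}{\tau^2}\to0.$$

This is Lyapunov's condition for a sum of independent centered variables. Therefore $(\|\gamma\|^2-\operatorname{tr}S)/\sqrt{2\tau}\xrightarrow{D}N(0,1)$, and Theorem 2 follows from (3.1) and Slutsky's theorem. ∎
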